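# On the exact asymptotic risk in estimation of the $L_r$ norm of a regression function

Claude

*Autonomous unpublished manuscript*

*Keywords:* non-smooth functionals, integral norm, exact minimax constant, analytic discs.

*Mathematics Subject Classification.* 62G05; Secondary 62G20, 41A44.

## Abstract

A function $f$ from a Hölder ball of smoothness $\beta$ and radius $L$ is observed in Gaussian white noise of intensity $n^{-1/2}$, and $\|f\|_r$ is to be estimated. When $r$ is not an even integer, the published upper and lower bounds on the minimax risk differ by a power of $\log n$.

We determine this risk up to a factor $1+o(1)$. For every $\beta>0$ and every such $r\ge1$ it is equivalent to
$$\Gamma(\beta,r)\,L^{\frac1{2\beta+1}}\,n^{-\frac{\beta}{2\beta+1}}\Big(\frac{\log n}{2\beta+1}\Big)^{-\frac{\beta+1}{2\beta+1}}.$$
The constant $\Gamma(\beta,r)$ is positive and finite. It is the value of an extremal problem of Bernstein's type, in which the admissible frequencies are described by analytic discs attached to the Hölder ball.

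## 1 Introduction

The $L_r$ norm of a signal is the basic example of a functional that is neither smooth nor as singular as a point value. Its estimation over Hölder balls was studied by Lepski, Nemirovski and Spokoiny (1999). For even integer $r$ they found the order of the minimax risk. For other $r$ they proved a lower bound of order $(n\log n)^{-\beta/(2\beta+1)}(\log n)^{-r}$, and for $r=1$ an upper bound of order $(n\log n)^{-\beta/(2\beta+1)}$.

Han, Jiao and Mukherjee (2020) extended the upper bound to all non-even $r$. They showed that its order is correct on the larger Nikolskii–Besov balls $B^\beta_{p,\infty}$, $r\le p<\infty$. They left the Hölder case open, expecting the same order there. An exact constant is known in a problem without smoothness constraints: Cai and Low (2011) expressed the risk of estimating the average absolute value of bounded normal means through Bernstein's constant in the approximation of $|x|$.

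In this paper we find the exact asymptotics of the risk on Hölder balls, constant included, for all $\beta$ and all non-even $r$. The risk is smaller than the upper bounds above by a factor of order $(\log n)^{1/(2\beta+1)}$. The main difficulty lies in the constant. A reduction to disjoint bumps in the lower bound, or to one kernel estimate in the upper bound, controls the risk only up to a constant factor. We therefore work with the whole Hölder ball on a long window and characterize the linear functionals whose complex exponentials can be estimated there with a prescribed variance.

Several ingredients come from earlier work. Unbiased estimation of exponentials and the use of two product priors are due, in this problem, to Lepski, Nemirovski and Spokoiny (1999). Hermite estimators are used as in Cai and Low (2011). The duality between pairs of priors and estimators follows Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). Our discs are a Gaussian analogue of the inscribed ellipses used for Bernstein inequalities on convex bodies, see Burns, Levenberg, Ma'u and Révész (2010). To show that discs are the only obstruction, we combine the theorem of Poletsky (1991), Aleksandrov's conditioning on an inner function, the familiar $\bar\partial$ proof of the Bernstein–Walsh theorem, and the isometry of Bargmann (1961). The averaging over separated scales in Section 4.3 is in the spirit of Bourgain (1986).

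Section 2 defines the constant and states the results. Section 3 describes the estimator, and the proofs are collected in Section 4.

## 2 Problem and main results

We observe
$$dX(t)=f(t)\,dt+n^{-1/2}dW(t),\qquad t\in[0,1], \tag{2.1}$$
where $W$ is a standard Wiener process. Write $\beta=m+\alpha$ with $m$ an integer and $0<\alpha\le1$. The class $\Sigma(\beta,L)$ consists of the functions on the line with $|f^{(m)}(t)-f^{(m)}(s)|\le L|t-s|^\alpha$. For a fixed $\varrho\in(0,1)$, let $\Sigma_\varrho(\beta,L)$ be its subset on which $\|f\|_\infty\le\varrho$. With $\|f\|_r$ the norm in $L_r[0,1]$, the minimax risk is
$$\mathcal R^*(n)=\inf_{\widehat F}\ \sup_{f\in\Sigma_\varrho(\beta,L)}E_f\big|\widehat F-\|f\|_r\big|.$$
We put $\Sigma=\Sigma(\beta,1)$ and denote by $\Sigma_c$ the set of compactly supported functions in $\Sigma$.

Let $K$ be a symmetric convex subset of a real Hilbert space. A *$K$-disc* is a polynomial $F(\zeta)=g_1\zeta+\dots+g_k\zeta^k$, with coefficients in that space, such that $F([-1,1])\subset K$. Set
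$$J_K(F)=\frac1\pi\int_0^\pi\Big(1+\operatorname{dist}^2\big(F(e^{i\theta}),K\big)\Big)\sin\theta\,d\theta, \tag{2.2}$$
the distance being taken in the complexified space. For $K=\Sigma_c\subset L_2(\mathbb R)$ we write simply $J$.

Given $\ell\ge1$ and a finite-dimensional subspace $\mathcal E\subset C_c^\infty(0,\ell)$, define
$$\Omega(\mathcal E)=\big\{u\in\mathcal E^*:\ u(F'(0))\le J(F)\ \text{ for all $\Sigma_c$-discs with }F'(0)\in\mathcal E\big\}.$$
This set is symmetric, convex and closed, and linear discs show that it is bounded. Let
$$\Phi_r(x)=\frac1\ell\int_0^\ell|x(t)|^r\,dt.$$
Two random elements $\xi_0,\xi_1$ of $\mathcal E$ form an *admissible pair* if they have finite $r$-th moments and $Ee^{iu(\xi_0)}=Ee^{iu(\xi_1)}$ for all $u\in\Omega(\mathcal E)$. Our constant is
$$\Gamma=\Gamma(\beta,r)=\frac12\sup\Big\{\big(E\Phi_r(\xi_1)\big)^{1/r}-\big(E\Phi_r(\xi_0)\big)^{1/r}\Big\}, \tag{2.3}$$
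where the supremum is over all $\ell$, all $\mathcal E$ and all admissible pairs. Finally, let
$$\lambda_n=\frac{\log n}{2\beta+1},\qquad \psi_n=L^{\frac1{2\beta+1}}\,n^{-\frac\beta{2\beta+1}}\,\lambda_n^{-\frac{\beta+1}{2\beta+1}}.$$

**Theorem 2.1** *Let $\beta,L>0$, and suppose that $r\ge1$ is not an even integer. Then $0<\Gamma(\beta,r)<\infty$ and*
$$\lim_{n\to\infty}\psi_n^{-1}\mathcal R^*(n)=\Gamma(\beta,r).$$

The same constant is a threshold for the error in probability.

**Theorem 2.2** *Under the same assumptions there are estimators $\widehat F_n$ with*
$$\sup_{f\in\Sigma_\varrho(\beta,L)}E_f\Big(\psi_n^{-1}\big|\widehat F_n-\|f\|_r\big|-\Gamma\Big)_+\to0. \tag{2.4}$$
*On the other hand, for every $\gamma<\Gamma$,*
$$\liminf_{n\to\infty}\ \inf_{\widehat F}\ \sup_{f\in\Sigma_\varrho(\beta,L)}P_f\big(|\widehat F-\|f\|_r|>\gamma\psi_n\big)\ge\tfrac12. \tag{2.5}$$

For $r=1$, the constant is the supremum over $\ell$ and $\mathcal E$ of the error of best uniform approximation of $\Phi_1$ on $\mathcal E$ by functions with spectrum in $\Omega(\mathcal E)$, see Remark 4.1. When $\mathcal E$ is a line, this is Bernstein's problem for $|x|$. We do not evaluate (2.3) in closed form, and we do not treat the constant for even $r$, where the rate is different.

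## 3 Estimation procedure

We cut the interval into about $e^{\lambda_n}$ blocks and average local estimates. Each local estimate may then have variance almost as large as $e^{\lambda_n}$, and the task is to minimize its bias under this restriction.

Given a block length $\ell$, put
$$N=\big\lfloor \ell^{-1}(nL^2/\lambda_n)^{1/(2\beta+1)}\big\rfloor,\qquad h=(N\ell)^{-1},\qquad g(t)=\frac{f(ht)}{Lh^\beta}.$$
Call $dY=g\,dt+s^{-1/2}dW$ an observation of $g$ of *precision* $s$. Then $g\in\Sigma$, and (2.1) is equivalent to independent observations of the $N$ successive pieces $g_1,\dots,g_N\in C[0,\ell]$ of $g$, of precision $\Lambda=nL^2h^{2\beta+1}$. We have
$$\Lambda\sim\log N\sim\lambda_n,\qquad Lh^\beta\sim\lambda_n\psi_n,\qquad \|f\|_r^r=(Lh^\beta)^r\frac1N\sum_i\Phi_r(g_i). \tag{3.1}$$
By adding and subtracting independent noise, an observation of precision $s_1+s_2$ can be split into independent observations of precisions $s_1$ and $s_2$. Statistics may therefore be randomized.

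A family of functionals $G_\lambda:K\to\mathbb C$ has *cost at most $c$* if the following holds for all $c'>c$ and $k>0$. For all large $\lambda$ there is a statistic $T$ of an observation of precision $c'\lambda$ such that
$$|E_fT-G_\lambda(f)|\le\lambda^{-k},\qquad E_f|T|^2\le e^{c'\lambda},\qquad f\in K.$$
The cost is *uniform* in a parameter if the threshold for $\lambda$ does not depend on that parameter.

Let $K_{\ell,B}$ be the compact set of those restrictions to $[0,\ell]$ of functions in $\Sigma$ that are bounded by $B$. For a function $\phi$ on the line write $\Phi_\phi(x)=\ell^{-1}\int_0^\ell\phi(x(t))\,dt$. The first proposition removes the unbounded part of $|x|^r$ at a low cost.

**Proposition 3.1** *There is a decomposition $|x|^r=b(x)+\phi(x)$, with $\phi$ continuous and vanishing at infinity, such that for all $\ell\ge1$ and $B$ the family*
$$f\mapsto(1+\|y\|_\infty)^{1-r}\big[\Phi_b(y+\lambda f)-\Phi_b(y)\big]$$
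*has cost at most $1/(3r)$ on $K_{\ell,B}$, uniformly in $y\in C[0,\ell]$.*

Call a pair of numbers $\kappa,\nu\ge0$ *majorizing* if $(a+2\Gamma)^r\le(1+\kappa)a^r+\nu$ for all $a\ge0$.

**Proposition 3.2** *For every $\eta\in(0,1)$ there is $\ell$ with the following property. For every $B$ and every majorizing pair there is a functional $H$ on $C[0,\ell]$ such that*
$$\Phi_\phi-\eta\le H\le\Phi_\phi+\kappa\Phi_r+\nu+\eta, \tag{3.2}$$
*and $f\mapsto H(y+\lambda f)$ has cost at most $1+\eta$ on $K_{\ell,B}$, uniformly in $y\in C[0,\ell]$.*

Fix $\eta$ and the corresponding $\ell$. The constant $H_0=\sup\phi$ satisfies (3.2) with $\kappa_0=0$ and $\nu_0=\sup\phi-\inf\phi$. Choose finitely many majorizing pairs $(\kappa_j,\nu_j)$, $j\ge1$, such that
$$\min_{j\ge0}\big[(1+\kappa_j)a^r+\nu_j\big]\le(a+2\Gamma)^r+\eta,\qquad a\ge0. \tag{3.3}$$
For $r=1$ the pair $(0,2\Gamma)$ suffices. For $r>1$ the index $j=0$ covers all large $a$, because $\Gamma>0$. The remaining bounded range is covered by finitely many tangents to the concave function $t\mapsto(t^{1/r}+2\Gamma)^r$.

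Set $\lambda=\lambda_n/(1+4\eta)$, and extract from the data two independent observations, of precisions $\eta\lambda$ and $(1+2\eta)\lambda$. From the first one compute the least squares polynomial of degree $m$ on each block, and round its coefficients to integers. Call the result $P_i$. By Taylor's formula and the Gaussian tail bound, there is $B$, independent of $n$, such that the event
$$\mathcal A=\{g_i-P_i\in K_{\ell,B}\ \text{ for all }i\}$$
has probability at least $1-n^{-1}$ for large $n$.

Let $H_j$ be the functional of Proposition 3.2 for this $B$ and the pair $(\kappa_j,\nu_j)$. Subtract $P_i$ from the second observation and apply the two propositions with $y=\lambda P_i$. This gives real estimators $\widehat b_i$ of $\Phi_b(\lambda g_i)$ and $\widehat H_{ij}$ of $H_j(\lambda g_i)$. Put
$$\widehat\Phi=\min_j\frac1N\sum_{i=1}^N\big(\widehat b_i+\widehat H_{ij}\big),\qquad \widehat F_n=\frac{Lh^\beta}{\lambda}\big(\widehat\Phi_+^{1/r}-\Gamma\big), \tag{3.4}$$
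and project $\widehat F_n$ onto $[0,1]$.

*Remark 3.1.* The procedure uses $\beta$ and $L$. Its local statistics come from existence theorems, and no claim is made about their computation.

## 4 Proofs

Below $C$ denotes constants depending only on $\beta$ and $r$. Further dependence is shown by a subscript. The *spectrum* of a continuous function of polynomial growth on a finite-dimensional space is the support of its Fourier transform, normalized so that $e^{iu(x)}$ has spectrum $\{u\}$. On each such space we fix a Schwartz function $q$ with compact spectrum and $0\le q\le1=q(0)$, and we put $q_R(x)=q(x/R)$.

### 4.1 Auxiliary results and proof of Proposition 3.1

Suppose that $\Psi(x)=O((1+|x|)^r)$ has compact spectrum, and that $\xi_0,\xi_1$ have finite $r$-th moments. If their characteristic functions agree near the spectrum of $\Psi$, then
$$E\Psi(\xi_0)=E\Psi(\xi_1). \tag{4.1}$$
Indeed, Fourier inversion gives this for $q_R\Psi$ with large $R$, and we let $R\to\infty$.

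Two rules follow from the definition of cost. Costs add when two bounded families are multiplied, by splitting the observation. A uniform bound on the cost is preserved by finite linear combinations whose coefficients have absolute sum $\lambda^{O(1)}$, by Minkowski's inequality. Through Riemann sums, the second rule also covers averages over a compact set of parameters on which the functional depends continuously, uniformly in $f$.

For a signed measure $\mu$ on $[0,\ell]$, let $\|\mu\|$ be its total variation and $e_\mu$ the family $f\mapsto e^{i\lambda\mu(f)}$.

**Lemma 4.1** *Let $K\subset K_{\ell,B}$, $V\ge1$, $0<\rho\le1/2$ and $0<\theta\le1$. Uniformly over $\mu$ with $\|\mu\|\le V$ and $\sup_K|\mu(f)|\le V\rho^\beta$, the cost of $e_\mu$ on $K$ is at most*
$$\max\Big\{\theta,\ CV\rho^\beta\log\frac V{\theta\rho}\Big\}.$$
*In particular, if $\|\mu\|$ stays bounded, the cost tends to zero with $\sup_K|\mu(f)|$.*

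**Proof.** Divide $[0,\ell]$ into equal intervals of length between $2^{-j-1}\rho$ and $2^{-j}\rho$. Let $\Pi_j$ be the orthogonal projection onto the piecewise polynomials of degree $m$ on this partition. Put $d_0=\mu(\Pi_0f)$ and $d_j=\mu(\Pi_jf-\Pi_{j-1}f)$. Then
$$|d_j|\le a_j:=CV(2^{-j}\rho)^\beta,$$
and $d_j$ is a linear functional of $f\in L_2$ with squared norm at most $CV^22^j/\rho$. The sum of the $d_j$ over $j\le\log^2\lambda$ differs from $\mu(f)$ by less than any negative power of $\lambda$. We keep only these $j$.

Allot to level $j$ an independent observation of precision $2^{-j-1}\theta\lambda$. It yields a Gaussian estimate of $d_j$ with variance $\sigma_j^2\le CV^24^j/(\rho\theta\lambda)$. The unbiased Hermite estimator of $d_j^k$ has second moment
$$\sum_{l=0}^k\binom kl^2l!\,\sigma_j^{2l}d_j^{2k-2l}\le(a_j^2+k\sigma_j^2)^k.$$
Replace $e^{i\lambda d_j}$ by its Taylor polynomial of degree $n_j=\lceil e^2\lambda a_j+\sqrt\lambda\rceil$. The error is at most $e^{-\sqrt\lambda}$. With $R_j=1+\lambda\sigma_j/\sqrt{n_j}$, the unbiased estimator of this polynomial has $L_2$ norm at most
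$$\sum_{k\le n_j}\frac{(n_jR_j)^k}{k!}\le(eR_j)^{n_j}.$$
Since $n_j\ge\lambda a_j$, we have $\log(eR_j)\le C(1+j)\log(V/\theta\rho)$. The product of these independent estimators has the required bias, and the logarithm of its second moment is at most $C\lambda V\rho^\beta\log(V/\theta\rho)+o(\lambda)$. ∎

**Lemma 4.2** *Let $\mathcal U\subset\mathbb R^d$ be compact, and let $\|\mu_1\|,\dots,\|\mu_d\|\le M$. Suppose that $e_{\sum u_j\mu_j}$ has cost at most $c$ on $K_{\ell,B}$, uniformly in $u\in\mathcal U$. Then so does $\Theta(\lambda\mu_1(f),\dots,\lambda\mu_d(f))$, uniformly over $\Theta$ with spectrum in $\mathcal U$ and $|\Theta(x)|\le M(1+|x|)^r$. Uniformity in the $\mu_j$ is preserved.*

**Proof.** The argument of $\Theta$ is $O(\lambda)$. If $R$ is a large power of $\lambda$, replacing $\Theta$ by $q_R\Theta$ changes the value by $o(\lambda^{-k})$. The Fourier transform of $q_R\Theta$ has $L_1$ norm $\lambda^{O(1)}$ and is supported within distance $O(1/R)$ of $\mathcal U$. Hence, on the relevant bounded set, $q_R\Theta$ is a uniform limit of finite combinations of exponentials with frequencies $u+u'$, where $u\in\mathcal U$ and $u'=O(1/R)$, and with coefficients of absolute sum $\lambda^{O(1)}$. By Lemma 4.1 the factors with frequency $u'$ have arbitrarily small cost. The two rules finish the proof. ∎

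We shall use the Poisson integral in the upper half of the unit disc. For a function $a$ on the upper semicircle, parametrized by $\theta\in(0,\pi)$, put
$$a_k=\frac2\pi\int_0^\pi a\sin k\theta\,d\theta,\qquad [a]=a_1,\qquad \mathcal Pa(\rho e^{i\theta})=\sum_{k\ge1}a_k\rho^k\sin k\theta.$$
Thus $\mathcal Pa$ is the harmonic function with boundary values $a$ on the semicircle and $0$ on the diameter. Since $|\sin k\theta|\le k\sin\theta$,
$$\big|\mathcal Pa(\zeta)-[a]\operatorname{Im}\zeta\big|\le C|\zeta|^2\,[\,|a|\,],\qquad|\zeta|\le1/2. \tag{4.2}$$
Write $\Delta=\operatorname{dist}(\cdot,K)$ and $w=(1+\Delta^2)/2$. Then $J_K(F)=[w(F)]$ and $|\operatorname{Im}z|\le\Delta(z)\le w(z)$. For a $K$-disc $F$, the function $\Delta^2(F)$ is subharmonic and vanishes on the diameter. It is therefore at most $\mathcal P(\Delta^2(F))$, which gives
$$J_K(F(\rho\,\cdot))\le J_K(F),\qquad0<\rho<1. \tag{4.3}$$

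The next lemma shows that discs restrict the frequencies present in the expectation of any statistic.

**Lemma 4.3** *Let $K\subset\Sigma_c$ be a symmetric convex set of functions supported in a fixed bounded interval. For a sequence $\lambda\to\infty$, let $T_\lambda$ be statistics of observations of precision $\lambda$ on that interval, and let $G_\lambda(f)=E_fT_\lambda$. Suppose that*
$$E_f|T_\lambda|^2\le e^\lambda,\qquad|G_\lambda(f)|\le M(1+\lambda\|f\|_\infty)^r,\qquad f\in K.$$
*Let $\mathcal E\subset\operatorname{span}K$ be finite-dimensional. Then, along a subsequence, $G_\lambda(x/\lambda)$ converges locally uniformly on $\mathcal E$ to a function $\Psi$. Every $u$ in the spectrum of $\Psi$ satisfies $u(F'(0))\le J_K(F)$ for all $K$-discs with $F'(0)\in\mathcal E$.*

**Proof.** The likelihood ratio formula extends $G_\lambda$ to an entire function on the complex $L_2$ space. The likelihood ratio of a complex $z$ with respect to $f\in K$ has second absolute moment $e^{\lambda\|z-f\|_2^2}$. By the Cauchy–Schwarz inequality, $|G_\lambda(z)|\le e^{\lambda w(z)}$.

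Let $F$ be a $K$-disc, $0<s<1$ and $x\in(1-s)\lambda K$. In the upper half-disc consider the subharmonic function
$$\log|G_\lambda(x/\lambda+sF(\zeta))|-r\log|i+\lambda\zeta|.$$
It is at most $\lambda w(F)$ on the semicircle and at most $\log\big(C_{F,M}(1+\|x\|_\infty)^r\big)$ on the diameter. Apply the maximum principle and (4.2), and argue in the same way in the lower half-disc. For bounded $\zeta$ we obtain
$$|G_\lambda(x/\lambda+sF(\zeta/\lambda))|\le C_{F,M}(1+\|x\|_\infty)^r(1+|\zeta|)^r\,e^{J_K(F)(|\operatorname{Im}\zeta|+o(1))}. \tag{4.4}$$
This bound is uniform over the linear discs $\zeta y$, $y\in K$. So the functions $G_\lambda(\cdot/\lambda)$ are locally bounded on the complexification of every finite-dimensional subspace of $\operatorname{span}K$, and Montel's theorem gives $\Psi$.

Given $F$, pass to a further subsequence converging on the complex span of $\mathcal E$ and the coefficients of $F$. By (4.4), for each $x\in\mathcal E$ the function $\zeta\mapsto\Psi(x+s\zeta F'(0))$ is bounded by a polynomial times $e^{J_K(F)|\operatorname{Im}\zeta|}$. The Paley–Wiener–Schwartz theorem places the spectrum of $\Psi$ in $\{u:s|u(F'(0))|\le J_K(F)\}$. Now let $s\to1$. ∎

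For $D\ge1$ put
$$K^D=\{f\in\Sigma_c:\ \operatorname{supp}f\subset[-D,D],\ \|f^{(m)}\|_\infty\le D^\alpha/2\}.$$
These sets increase to $\Sigma_c$. Every $\Sigma_c$-disc $F$ is a $K^D$-disc for large $D$, and $J_{K^D}(F)\downarrow J(F)$.

**Lemma 4.4** *There is $\omega_0=\omega_0(\beta,r)>0$ such that $e^{i\lambda\omega f(t)}$ has cost at most $1/(3r)$ on every $K_{\ell,B}$, uniformly in $t$ and $|\omega|\le2\omega_0$. For these $\omega$, the functionals $x\mapsto\omega x(t)$ belong to every $\Omega(\mathcal E)$. In particular, $0$ is an interior point of $\Omega(\mathcal E)$.*

**Proof.** Take $\Pi_0$ as in Lemma 4.1 with $\rho=1/2$. By that lemma, the cost of the exponential of $\omega(f-\Pi_0f)(t)$ tends to zero with $\omega$, independently of $\ell$ and $B$. Next, $\omega\Pi_0f(t)=\int vf$ with $\|v\|_2\le C|\omega|$. At precision $c\lambda$, the statistic
$$\exp\Big\{i\lambda\int v\,dY+\frac{\lambda\|v\|_2^2}{2c}\Big\}$$
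is unbiased for $e^{i\lambda\int vf}$. So this factor has cost at most $C|\omega|$, and the first claim follows. For the second, apply Lemma 4.3 to the resulting estimators on $K^D$. The limit is $\Psi(x)=e^{i\omega x(t)}$, and we let $D\to\infty$. The last claim holds because point evaluations span $\mathcal E^*$. ∎

**Proof of Proposition 3.1.** Let $b$ be the convolution of $|x|^r$ with a real even Schwartz function whose Fourier transform equals $1$ near $0$ and vanishes outside $[-\omega_0,\omega_0]$. This kernel reproduces polynomials, so Taylor's formula shows that $\phi=|x|^r-b$ vanishes at infinity. Also $|b'(x)|\le C(1+|x|)^{r-1}$. Hence
$$x\mapsto(1+\|y\|_\infty)^{1-r}\big[b(y(t)+x)-b(y(t))\big]$$
is bounded by $C(1+|x|)^r$ and has spectrum in $[-\omega_0,\omega_0]$. Apply Lemmas 4.4 and 4.2, and average over $t$. ∎

**Lemma 4.5** *One has $0<\Gamma<\infty$. Moreover, for every $\mathcal E$, every majorizing pair and every $\eta>0$, there is a bounded real function $\Psi$ on $\mathcal E$ with spectrum in $(1+\eta)\Omega(\mathcal E)$ and*
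$$\Phi_\phi\le\Psi\le\Phi_\phi+\kappa\Phi_r+\nu+\eta. \tag{4.5}$$

**Proof.** For an admissible pair, Lemma 4.4 and (4.1) give $Eb(\xi_1(t))=Eb(\xi_0(t))$. Therefore
$$E\Phi_r(\xi_1)-E\Phi_r(\xi_0)=E\Phi_\phi(\xi_1)-E\Phi_\phi(\xi_0), \tag{4.6}$$
and $(2\Gamma)^r\le2\|\phi\|_\infty$.

If $\mathcal E$ is a line, $\Omega(\mathcal E)$ is a bounded interval. The function $|x|^r$ is not smooth, so its spectrum is unbounded. Hence there is a real Schwartz function $p$ whose Fourier transform vanishes on that interval and for which $\int|x|^rp(x)\,dx>0$. The normalized positive and negative parts of $p$ define an admissible pair, which shows that $\Gamma>0$.

Now put $G_-=\Phi_\phi$ and $G_+=\Phi_\phi+\kappa\Phi_r+\nu$. By (4.6) and (2.3), every admissible pair satisfies
$$EG_-(\xi_1)\le EG_+(\xi_0). \tag{4.7}$$
Let $\mathcal C$ be the space of continuous functions on $\mathcal E$ that are $o(|x|^{r+1})$ at infinity, with the norm $\sup|G(x)|/(1+|x|)^{r+1}$. In $\mathcal C^2$ consider the cone of pairs $(\Psi-p_1,-\Psi-p_0)$, where $p_0,p_1\ge0$ and $\Psi$ is a real trigonometric polynomial with frequencies in $\Omega(\mathcal E)$.

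The point $(G_-,-G_+)$ lies in the closure of this cone. Otherwise a separating functional would consist of two nonnegative measures, with finite moments of order $r+1$, whose Fourier transforms agree on $\Omega(\mathcal E)$. After normalization they would violate (4.7).

We thus obtain trigonometric polynomials lying between $G_-$ and $G_+$ up to $o(1)(1+|x|)^{r+1}$. They are all reproduced by convolution with one Schwartz function, so they are locally equicontinuous. A subsequential limit $\Psi$ has spectrum in $\Omega(\mathcal E)$ and satisfies $G_-\le\Psi\le G_+$.

If $\kappa=0$, this limit is bounded. Otherwise replace it by $q_R\Psi+(1-q_R)\sup\phi$. Since $\sup\phi\ge G_-$ everywhere and $\sup\phi\le G_+$ outside a bounded set, all requirements hold for large $R$. ∎

*Remark 4.1.* Let $r=1$ and $(\kappa,\nu)=(0,2\Gamma)$. The limit $\Psi$ above gives a function $\Psi+\Phi_b-\Gamma$, with spectrum in $\Omega(\mathcal E)$, within $\Gamma$ of $\Phi_1$. Conversely, let $\Psi$ be any function with spectrum in $\Omega(\mathcal E)$ that is within $\varepsilon$ of $\Phi_1$. Applying (4.1) to $\Psi(sx)/s$ and letting $s\uparrow1$ gives $E\Phi_1(\xi_1)-E\Phi_1(\xi_0)\le2\varepsilon$. This proves the description of $\Gamma(\beta,1)$ given in Section 2.

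### 4.2 Estimating exponentials on a convex body

Here we prove a converse to Lemma 4.3. Let $Z$ be a symmetric convex compact set with nonempty interior in the Euclidean space $\mathbb R^d$. An observation of precision $s$ of $z\in Z$ is a random vector with law $\mathcal N(z,s^{-1}I)$.

**Proposition 4.1** *The family $z\mapsto e^{i\lambda u(z)}$ has cost at most $c$ on $Z$, uniformly over the linear functionals $u$ satisfying $u(F'(0))\le cJ_Z(F)$ for all $Z$-discs.*

Rescaling $\lambda$, we may take $c=1$. The functionals in question then form a symmetric compact set $\mathcal U$. The functions $\Delta$ and $w$ now refer to $Z$, and the unit circle $\mathbb T$ carries its normalized measure. We use two published results.

* (Poletsky 1991.) Let $\varphi\ge0$ be continuous on $\mathbb C^d$. Let $\varphi^*(z)$ be the infimum of $\int_{\mathbb T}\varphi(f)$ over the maps $f$ holomorphic near the closed unit disc with $f(0)=z$. Then $\varphi^*$ is plurisubharmonic.
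* (Hörmander 1990, Theorem 4.4.2.) Let $\varphi$ be plurisubharmonic on $\mathbb C^d$, and let $g$ be a $\bar\partial$-closed $(0,1)$-form with $\int|g|^2e^{-\varphi}<\infty$. Then $\bar\partial v=g$ has a solution with $\int|v|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\varphi}$.

Fix $\eta\in(0,1)$ and put $\varphi_k=\min\{w,k\Delta^2\}$.

**Lemma 4.6** *There is $p_0\in(0,1/2]$ such that, for every $\varepsilon>0$ and all large $k$,*
$$(1+\eta)\varphi_k^*(z)\ge\min\{u(\operatorname{Im}z),\,p_0/2\}-\varepsilon\qquad\text{whenever }\Delta(z)\le1,\ u\in\mathcal U.$$

**Proof.** The number $p_0$, depending only on $\eta$ and $\mathcal U$, is chosen at the end. If the claim fails, then along a sequence $k\to\infty$ there are $z_k\to z$, $u_k\to u$ and holomorphic maps $f_k$ with $f_k(0)=z_k$ such that
$$(1+\eta)\Big(\int_{M_k}w(f_k)+k\int_{\mathbb T\setminus M_k}\Delta^2(f_k)\Big)\le\min\{u_k(\operatorname{Im}z_k),p_0/2\}-\varepsilon. \tag{4.8}$$
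Here $M_k\subset\mathbb T$ is the set where $\varphi_k(f_k)=w(f_k)$. Since $w\ge1/2$, its measure is at most $p_0$.

We first show that $M_k$ may be replaced by an arc centred at $1$, if $f_k$ is allowed to be any bounded holomorphic map. This is clear when $M_k$ is a null set. Otherwise take a holomorphic function whose imaginary part is the Poisson integral of $\mathbf 1_{M_k}$. It maps the disc into a strip, and its boundary values lie on the upper edge on $M_k$ and on the lower edge elsewhere. Composing it with a conformal map of the strip onto the disc gives an inner function $\vartheta$ with $\vartheta(0)=0$ and $M_k=\vartheta^{-1}(\gamma_k)$ almost everywhere, where $\gamma_k$ is an arc centred at $1$.

The function $\vartheta$ preserves the measure on $\mathbb T$. Write the conditional expectation of $f_k$ given $\vartheta$ as $\tilde f_k(\vartheta)$. Since $\int f_k\vartheta^j=0$ for $j\ge1$, the function $\tilde f_k$ extends to a bounded holomorphic map, with $\tilde f_k(0)=z_k$. As $w$ and $\Delta^2$ are convex, Jensen's inequality gives (4.8) for $\tilde f_k$ and $\gamma_k$.

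By (4.8) the maps $\tilde f_k$ are bounded in the Hardy space $H^2$. Pass to a weak limit $f$ and a limiting arc $\gamma$. Use weak lower semicontinuity on closed arcs that avoid the endpoints of $\gamma$. We get $f(0)=z$, $f\in Z$ almost everywhere on $\mathbb T\setminus\gamma$, and
$$(1+\eta)\int_\gamma w(f)\le u(\operatorname{Im}z)-\varepsilon. \tag{4.9}$$
The measure $|\gamma|$ is positive, since otherwise $z$ would be real and (4.9) would fail.

In the upper half-disc, the harmonic measure of the semicircle seen from $it$ is $\frac4\pi\arctan t\ge t$. Choose $t\le p_0$ for which it equals $|\gamma|$. Map the half-disc conformally onto the disc so that $it$ goes to $0$ and the semicircle goes to $\gamma$. Let $F$ be the composition of this map with $f$. The Poisson representation of $f$ and Jensen's inequality give
$$\operatorname{Im}F=\mathcal P(\operatorname{Im}F),\qquad\Delta^2(F)\le\mathcal P(\Delta^2(F)).$$
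So $F$ extends by reflection to the unit disc and maps $(-1,1)$ into $Z$. Put $J_0=[w(F)]$. This is finite, because the harmonic measure on the semicircle has density comparable to $\sin\theta$.

For $\rho<1$ the map $F_\rho(\zeta)=\frac12\big(F(\rho\zeta)-F(-\rho\zeta)\big)$ vanishes at $0$ and takes $[-1,1]$ into $Z$. The function $\Delta^2$ is convex and invariant under conjugation and change of sign. Together with the argument for (4.3), this gives $[w(F_\rho)]\le J_0$. For $s<1$, the Taylor polynomials of $sF_\rho$ of high degree are $Z$-discs. Passing to the limit, we find
$$[u(\operatorname{Im}F)]=u(F'(0))\le J_0.$$
Now apply (4.2) to $a=(1+\eta)w(F)-u(\operatorname{Im}F)$, for which $|a|\le(2+|u|)w(F)$:
$$(1+\eta)\int_\gamma w(f)-u(\operatorname{Im}z)=\mathcal Pa(it)\ge J_0\big(\eta t-C(2+|u|)t^2\big).$$
If $p_0$ is small enough, the right side is nonnegative. This contradicts (4.9). ∎

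**Proof of Proposition 4.1.** Choose $\rho_0\le1/2$ with $2\rho_0|u|\le p_0/2$ on $\mathcal U$. Take $k$ from Lemma 4.6 for $\varepsilon=\eta\rho_0^2/2$. The function $\varphi=(1+\eta)\varphi_k^*+\eta\Delta^2$ is plurisubharmonic, and
$$\varphi\le(2k+1)\Delta^2,\qquad2\varphi\le1+\eta+(1+3\eta)\Delta^2, \tag{4.10}$$
$$\varphi(z)\ge|u(\operatorname{Im}z)|+\varepsilon\quad\text{if }\rho_0\le\Delta(z)\le2\rho_0. \tag{4.11}$$
Let $\chi$ be smooth, equal to $1$ on $\{\Delta\le\rho_0\}$ and supported in $\{\Delta\le2\rho_0\}$. By (4.11) and Hörmander's theorem with weight $2\lambda\varphi$, the equation $\bar\partial v=e^{i\lambda u}\bar\partial\chi$ has a solution with
$$\int|v|^2e^{-2\lambda\varphi}(1+|z|^2)^{-2}=O(e^{-2\varepsilon\lambda}). \tag{4.12}$$
The function $G=\chi e^{i\lambda u}-v$ is entire, and $v$ is holomorphic near $Z$. On a ball of radius $\lambda^{-1/2}$ centred in $Z$, the function $\lambda\varphi$ is bounded, by (4.10). The mean value inequality therefore gives
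$$\sup_Z|G-e^{i\lambda u}|=O(\lambda^{d/2}e^{-\varepsilon\lambda}).$$
Put $s=(1+4\eta)\lambda$. For $x\in Z$ we have $\Delta(z)\le|z-x|$. Also $|e^{i\lambda u}|^2\le e^{\lambda}$ on the support of $\chi$. Hence (4.10) and (4.12) yield
$$\Big(\frac s\pi\Big)^d\int_{\mathbb C^d}|G(z)|^2e^{-s|z-x|^2}=O(\lambda^de^{(1+\eta)\lambda}). \tag{4.13}$$

Expand $G(z)=\sum_jc_j(z-x)^j$ over multi-indices. The left side of (4.13) equals $\sum|c_j|^2j!\,s^{-|j|}$. Replace each monomial by its unbiased Hermite estimator at precision $s$. These estimators are orthogonal under $P_x$, with squared norms $j!\,s^{-|j|}$. Their series thus defines a statistic $T$ for which $E_x|T|^2$ equals the left side of (4.13). Moreover $E_zT=G(z)$ for all real $z$, because likelihood ratios are square integrable. By completeness of the Gaussian shift family, $T$ does not depend on $x$. All bounds are uniform in $x$ and $u$, and $\eta$ is arbitrary. ∎

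### 4.3 Proof of Proposition 3.2

It suffices to prove the assertion with $C\eta$ in place of $\eta$, for $\eta<1/4$. Lemma 4.5 provides an approximation on each finite-dimensional space. The difficulty is that $\lambda f$ is not uniformly close to any fixed space of this kind. We overcome it by applying a local order statistic before discretizing.

*Step 1. A spline space.* Let $D$ be large and $\ell=D/\eta$. Take a smooth $\chi$ with $0\le\chi\le1$ that is supported in $[1,\ell-1]$ and equals $1$ on $[D,\ell-D]$. We require its derivatives of orders $1,\dots,m+1$ to be bounded by $C/D$.

For a small $\delta$, consider sequences $z=(z_j)$ that vanish unless $[j\delta,(j+1)\delta]\subset[\frac12,\ell-\frac12]$. They form a Euclidean space with $|z|^2=\delta\sum z_j^2$. Let $U_0,\dots,U_m$ be uniform on $[0,1]$, and let $U'$ have a smooth density supported in $[0,1]$, all independent. Define
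$$Iz(t)=E\,z_{\lfloor t/\delta+U_0+\dots+U_m+U'\rfloor},\qquad Sz=\chi\,Iz,$$
and let $\mathcal E\subset C_c^\infty(0,\ell)$ be the range of $S$. By Jensen's inequality,
$$\|Iz\|_2\le|z|,\qquad\int|Sz|^r\le\delta\sum|z_j|^r. \tag{4.14}$$

Let $Z$ be the set of $z$ such that $\max|z_j|\le B$ and $(Iz)^{(m)}$ is $\alpha$-Hölder with constant $1$ on $[1,\ell-1]$. It is symmetric, convex and compact, with nonempty interior. For $\tau\in[0,\delta]$ and the indices $j$ above, put
$$(Af)_j=\int_0^1f(\tau+\delta(j+s))\,ds.$$
An observation of $f$ gives an observation of $Af$ of the same precision. We need three facts.

(a) *If $f\in K_{\ell,B}$, then $Af\in Z$.* On $[1,\ell-1]$, differentiation gives $(Iz)^{(m)}(t)=E\,c_{\lfloor t/\delta+U_0+U'\rfloor}$, where $c$ is $\delta^{-m}$ times the $m$-th forward difference of $z$. For $z=Af$, the number $c_j$ is an average of $f^{(m)}(j\delta+\cdot)$ against a fixed probability measure. Thus $|c_j-c_k|\le(\delta|j-k|)^\alpha$. The claim follows from Jensen's inequality, the monotonicity of the integer part, and the identity $E\lfloor y+U_0\rfloor=y$.

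(b) *If $D$ is large enough in terms of $\eta$ and $\beta$, then $Sz\in(1+\eta)\Sigma_c$ for all $z\in Z$ with $|z|\le2\eta^{-2}$.* Compare $Iz$ with its Taylor polynomial on unit intervals. The Hölder condition and the bound $\|Iz\|_2\le2\eta^{-2}$ show that its derivatives of orders $0,\dots,m$ are at most $C\eta^{-2}$ on $[1,\ell-1]$. By the Leibniz rule, the Hölder constant of $(Sz)^{(m)}$ is at most $1+C\eta^{-2}D^{-\alpha}$. This fixes $D$ and $\ell$.

(c) *If $\max|z_j|\le c_0\delta^\beta$, with $c_0=c_0(\beta)\le1$ small, then $Sz\in\Sigma_c$.* Indeed, $\|(Sz)^{(k)}\|_\infty\le Cc_0\delta^{\beta-k}$ for $k\le m+1$.

*Step 2. The cost of the frequencies.* Let $\mathcal V=\{u\circ S:\ u\in(1+\eta)\Omega(\mathcal E)\}$. We claim that
$$v(F'(0))\le(1+C\eta)J_Z(F)\qquad\text{for all }v\in\mathcal V\text{ and all $Z$-discs }F. \tag{4.15}$$
Write $J_Z(F)=\frac2\pi(1+X)$. If $X>1$, then $X^{-1/2}F$ is a $Z$-disc with $J_Z\le4/\pi$. Since $2X^{1/2}\le1+X$, it suffices to treat discs with $J_Z(F)\le4/\pi$.

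The coefficients of such a disc are the sine coefficients of $\operatorname{Im}F$ on the semicircle, so the $k$-th has norm at most $k[w(F)]\le4k/\pi$. Hence $F_1(\zeta)=F((1-\eta)\zeta)$ has norm at most $2\eta^{-2}$ on the closed unit disc. So does the point of $Z$ nearest to $F_1(\zeta)$, because $0\in Z$. By (b), (4.14) and (4.3), the map $SF_1/(1+\eta)$ is a $\Sigma_c$-disc with $J\le J_Z(F)$. This gives (4.15) with the factor $(1+\eta)^2/(1-\eta)$. By (a) and Proposition 4.1, the family $e^{i\lambda v(Af)}$ has cost at most $1+C\eta$, uniformly in $v$ and $\tau$.

Next we replace the averages by point values. Let $z$ be as in (c), and let $k$ be the largest odd integer with $3^k\le\delta^{-\beta/2}$. The Chebyshev polynomial of degree $k$ is bounded by $3^k$ on $\mathbb T$ and has derivative $\pm k$ at $0$. Multiplied by $Sz$, it is a $\Sigma_c$-disc. Since $\|Sz\|_2\le\sqrt\ell\,\delta^\beta$, this disc has $J\le4/\pi$ for small $\delta$. Hence $|v(z)|\le C/k$. Writing $v(z)=\sum v_jz_j$, we obtain
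$$\sum|v_j|\le V:=\frac{C\delta^{-\beta}}{\log(1/\delta)},\qquad v\in\mathcal V. \tag{4.16}$$

Take a finitely supported probability measure $\sigma$ on $[0,1]$ with $|\int f\,d\sigma-\int_0^1f|\le\varepsilon$ for all $f\in\Sigma$. A composite Gauss quadrature has this property. Put
$$(Qf)_j=\int f(\tau+\delta(j+s))\,\sigma(ds).$$
The functional $v(Qf-Af)$ has variation at most $2V$ and is bounded by $V\varepsilon\delta^\beta$ on $K_{\ell,B}$. Apply Lemma 4.1 with $\rho=\varepsilon^{1/\beta}\delta$ and $\theta=\eta$. The logarithm in (4.16) cancels the one in the lemma, so for all small $\delta$ the cost is at most $\max\{\eta,C\varepsilon\}$. We fix $\varepsilon=\eta/C$. Thus $\sigma$ does not depend on $\delta$, and for all small $\delta$,
$$e^{i\lambda v(Qf)}\ \text{ has cost at most }1+C\eta,\text{ uniformly in }v\in\mathcal V\text{ and }\tau. \tag{4.17}$$

*Step 3. Order statistics.* Let $p$ be an integer, to be chosen in Step 4 independently of $\delta$. Let $0<\rho\le\delta$, $s_1,\dots,s_p\in[0,\rho]$ and $k\in\{1,\dots,p\}$. For $x\in C[0,\ell]$, extended by zero, let $\tilde x(t)$ be the $k$-th smallest of the numbers $x(t+s_1),\dots,x(t+s_p)$. Let $\partial x$ be the vector of all increments $x(t+s_i)-x(t)$, where $t$ runs over the nodes of $Q$. Order statistics commute with the addition of a constant. Hence
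$$Q\tilde x=Qx+O_k(\partial x),$$
where $O_k$ is a Lipschitz map that does not depend on $\tau$, $\rho$ or the $s_i$.

Take $\Psi$ from Lemma 4.5. It is bounded and has compact spectrum, so it is Lipschitz. Therefore the function $(z,z')\mapsto\Psi(S(z+O_k(z')))$ is bounded and Lipschitz, and its spectrum in $z$ lies in $\mathcal V$. Convolve it in $z'$ with a sufficiently concentrated probability density having compact spectrum. The result is a bounded function $\Theta_k$ such that
$$|\Theta_k(Qx,\partial x)-\Psi(SQ\tilde x)|\le\eta, \tag{4.18}$$
and its spectrum lies in $\mathcal V\times\mathcal W$, where the ball $\mathcal W$ does not depend on $\rho$.

The class $K_{\ell,B}$ is equicontinuous. So, by Lemma 4.1, we can choose $\rho=\rho(\delta)$ such that the exponentials of $\partial f$ with frequencies in $\mathcal W$ have cost at most $\eta$. From now on let $\tau,s_1,\dots,s_p,k$ be independent and uniformly distributed on their ranges, and put
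$$H^\delta(x)=E\,\Theta_k(Qx,\partial x).$$
Translation changes neither the spectrum nor the supremum of $|\Theta_k|$. By (4.17) and Lemma 4.2, the family $H^\delta(y+\lambda f)$ has cost at most $1+C\eta$, uniformly in $y$.

*Step 4. The bias.* For any function $\Theta$, the average of $\Theta(\tilde x(t))$ over $k$ equals $p^{-1}\sum_i\Theta(x(t+s_i))$. Together with (4.14), Jensen's inequality and averaging over $\tau$, this gives
$$E\,\Phi_r(SQ\tilde x)\le\Phi_r(x). \tag{4.19}$$

Let $\mathcal M=\{0,\dots,m+2\}+\operatorname{supp}\sigma$. On a cell $[j\delta,(j+1)\delta)\subset[D,\ell-D]$, each value of $SQ\tilde x$ is a convex combination of the numbers $\tilde x(\tau+j\delta+s\delta)$, $s\in\mathcal M$. It therefore lies between the smallest and the largest of them. Since $\phi$ is continuous and vanishes at infinity,
$$|\phi(a)-\phi(a')|\le\eta+C_\eta|\arctan a-\arctan a'|.$$
Compare $SQ\tilde x$ on each such cell with $\tilde x(\tau+j\delta)$, and average. The ends of the block contribute at most $CD/\ell=C\eta$. We get
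$$|E\,\Phi_\phi(SQ\tilde x)-\Phi_\phi(x)|\le C\eta+C_\eta\sum_{s\in\mathcal M}\mathcal D_s(\delta), \tag{4.20}$$
where
$$\mathcal D_s(\delta)=\frac1\ell\,E\int_0^\ell|\arctan\tilde x(t+s\delta)-\arctan\tilde x(t)|\,dt.$$

For $|a|<\pi/2$ put $\iota_a(t)=\mathbf 1\{\arctan x(t)>a\}-\mathbf 1\{0>a\}$, so that $\|\iota_a\|_2^2\le\ell$. The mean absolute difference of two ordered samples equals the $L_1$ distance between their empirical distribution functions. By this identity and the Cauchy–Schwarz inequality,
$$\mathcal D_s(\delta)^2\le\frac\pi\ell\int_{-\pi/2}^{\pi/2}E\Big\|\frac1p\sum_{i=1}^p\big(\iota_a(\cdot+s\delta+s_i)-\iota_a(\cdot+s_i)\big)\Big\|_2^2\,da.$$
In Plancherel's formula, the mean squared multiplier at frequency $\omega$ is
$$|e^{i\omega s\delta}-1|^2\,E\Big|\frac1p\sum_je^{i\omega s_j}\Big|^2\le\frac Cp+C\min\{(\omega\delta)^2,\ 1,\ (\omega\rho)^{-2}\}.$$

Choose small scales $\delta_1,\dots,\delta_p$ with $\delta_{l+1}\le\rho(\delta_l)/2$. For each $\omega$, the sum of the last bound over these scales is at most $C$. Indeed, $1/|\omega|$ lies in at most one of the intervals $(\rho(\delta_l),\delta_l)$, and the other minima are dominated by two geometric series. Consequently $\sum_l\mathcal D_s(\delta_l)^2\le C$, and
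$$\frac1p\sum_{l=1}^p\mathcal D_s(\delta_l)\le Cp^{-1/2}\qquad\text{for every }x.$$
Neither $C_\eta$ nor $\mathcal M$ depends on the scales, so we can fix $p$ in advance with $C_\eta|\mathcal M|p^{-1/2}\le\eta$. Then $H=p^{-1}\sum_lH^{\delta_l}$ has cost at most $1+C\eta$. By (4.5) and (4.18)–(4.20), it satisfies (3.2) with $C\eta$ in place of $\eta$. ∎

### 4.4 Proof of the upper bounds in Theorems 2.1 and 2.2

Consider the estimator (3.4). Put $a=\lambda\|f\|_r/(Lh^\beta)$, so that $a^r=N^{-1}\sum\Phi_r(\lambda g_i)$. The complement of $\mathcal A$ contributes at most $n^{-1}=o(\psi_n)$ to the risk. We condition on the first observation and assume that $\mathcal A$ holds. The estimates from different blocks are then independent.

The bias of $\widehat H_{ij}$ is at most $\lambda^{-1}$, and its second moment is at most $e^{(1+2\eta)\lambda}$. Since $\log N\sim(1+4\eta)\lambda$,
$$E\Big|\frac1N\sum_i\big(\widehat H_{ij}-H_j(\lambda g_i)\big)\Big|=o(1).$$

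Put $w_i=1+\lambda\|P_i\|_\infty$. By Proposition 3.1 we can take $\widehat b_i$ with bias at most $w_i^{r-1}\lambda^{-r}$ and variance at most $w_i^{2r-2}e^{\lambda/(2r)}$. Equivalence of norms on polynomials gives $N^{-1}\sum w_i^r\le M^r$, where $M=C_\eta\lambda(1+a)$. Hence
$$\sum w_i^{r-1}\le NM^{r-1},\qquad\max w_i\le N^{1/r}M,\qquad\sum w_i^{2r-2}\le N^{2-1/r}M^{2r-2}.$$
It follows that
$$E\Big|\frac1N\sum_i\big(\widehat b_i-\Phi_b(\lambda g_i)\big)\Big|\le M^{r-1}\big(\lambda^{-r}+N^{-1/(2r)}e^{\lambda/(4r)}\big)=o(1)(1+a)^{r-1}.$$

Combine these bounds with (3.2) and (3.3). We obtain
$$a^r-R(1+a)^{r-1}\le\widehat\Phi\le(a+2\Gamma)^r+R(1+a)^{r-1},$$
where the random variable $R\ge0$ satisfies $ER\le2\eta+o(1)$, uniformly in $f$ and in the conditioning. Treating $a\le1$ and $a>1$ separately, we deduce
$$\big|\widehat\Phi_+^{1/r}-\Gamma-a\big|\le\Gamma+C(R+R^{1/r}).$$
By (3.1), $Lh^\beta/\lambda\sim(1+4\eta)\psi_n$. So the upper limit of the left side of (2.4) is at most $C\eta^{1/r}$. Letting $\eta$ tend to zero slowly with $n$ proves (2.4), and with it the upper bound in Theorem 2.1. The loss in (2.4) is convex, so the randomization can be removed by taking the conditional expectation given $X$. ∎

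### 4.5 Proof of the lower bounds in Theorems 2.1 and 2.2

Fix $\mathcal E\subset C_c^\infty(0,\ell_0)$ and an admissible pair $\xi_0,\xi_1$. Let $a_i=(E\Phi_r(\xi_i))^{1/r}$, computed on $[0,\ell_0]$, and suppose that $a_0<a_1$. Fix also $c>1$, and write $\Omega=\Omega(\mathcal E)$.

The boundary of $c\Omega$ is compact and disjoint from $\Omega$. Hence there are finitely many $\Sigma_c$-discs $F_j$, with $F_j'(0)\in\mathcal E$, such that
$$\{u:\ u(F_j'(0))\le J(F_j)\text{ for all }j\}\subset c\Omega. \tag{4.21}$$
Choose $D\ge\ell_0$ such that they are $K^D$-discs with $J_{K^D}(F_j)\le cJ(F_j)$. For an integer $k$, put $\ell=k\ell_0+4D$ and
$$K=\{f\in\Sigma_c:\ \operatorname{supp}f\subset[D,\ell-D],\ \|f^{(m)}\|_\infty\le D^\alpha/2\}.$$
This set is compact in $C[0,\ell]$. Any concatenation of functions from $K$ belongs to $\Sigma$, because their supports are at least $2D$ apart and their $m$-th derivatives differ by at most $D^\alpha$.

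The set $K$ contains the translates of $K^D$ by $2D+l\ell_0$, $0\le l<k$. Let $\widetilde{\mathcal E}\cong\mathcal E^k$ be the sum of the corresponding translates of $\mathcal E$. Let $\tilde\xi_i\in\widetilde{\mathcal E}$ consist of $k$ independent copies of $c^{-3}\xi_i$. The characteristic functions of $\tilde\xi_0$ and $\tilde\xi_1$ agree on $(c^3\Omega)^k$. With $\Phi_r$ now taken on $[0,\ell]$,
$$\tilde a_i:=(E\Phi_r(\tilde\xi_i))^{1/r}=c^{-3}(k\ell_0/\ell)^{1/r}a_i.$$
Fix numbers $\tilde a_0<y_0<y_1<\tilde a_1$.

**Proposition 4.2** *For all large $\lambda$ there are priors $\pi_0,\pi_1$ on $K$ such that*
$$\int\Phi_r(\lambda f)\,d\pi_0\le y_0^r,\qquad\int\Phi_r(\lambda f)\,d\pi_1\ge y_1^r,$$
*and the marginal densities $p_0,p_1$ of an observation of precision $\lambda$ satisfy*
$$\int(\sqrt{p_1}-\sqrt{p_0})^2\le4y_0^r\lambda^{r+1}e^{-\lambda}.$$

**Proof.** Put $\varepsilon=\lambda^{r+1}e^{-\lambda}$. For $s\in[0,1]$ and a bounded real statistic $T$, define
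$$\begin{aligned}L_1(f)&=s\big(\Phi_r(\lambda f)-y_1^r\big)-E_fT+\varepsilon E_fT^2,\\ L_0(f)&=(1-s)\big(y_0^r-\Phi_r(\lambda f)\big)+E_fT+\varepsilon E_fT^2.\end{aligned}$$
The quantity $\int L_1\,d\pi_1+\int L_0\,d\pi_0$ is convex in $(s,T)$. It is affine and continuous on the weakly compact convex set of pairs of priors. Under these conditions the minimax theorem of Fan (1953) allows the maximum over the priors and the infimum over $(s,T)$ to be interchanged. For fixed priors the infimum equals
$$\min\Big\{\int\Phi_r(\lambda f)\,d\pi_1-y_1^r,\ \ y_0^r-\int\Phi_r(\lambda f)\,d\pi_0\Big\}-\frac1{4\varepsilon}\int\frac{(p_1-p_0)^2}{p_1+p_0}.$$
Any priors that make this expression nonnegative have the required properties.

Suppose that no such priors exist along a sequence $\lambda\to\infty$. Then there are $s$ and $T$, depending on $\lambda$, with $\max_KL_1+\max_KL_0<0$. Evaluating both functions at the same $f$ gives $\varepsilon E_fT^2=O(\lambda^r)$. The statistic $T_\lambda=T+\max_KL_1$ satisfies
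$$s\big(\Phi_r(\lambda f)-y_1^r\big)\le E_fT_\lambda\le(1-s)\big(\Phi_r(\lambda f)-y_0^r\big),\qquad f\in K.$$
Its variance is $O(e^\lambda/\lambda)$, so $E_fT_\lambda^2\le e^\lambda$ for large $\lambda$.

Pass to a subsequence along which $s$ converges, and apply Lemma 4.3 on $\widetilde{\mathcal E}$. We obtain a function $\Psi$ with
$$s(\Phi_r-y_1^r)\le\Psi\le(1-s)(\Phi_r-y_0^r).$$
The translates of the $F_j$ are $K$-discs with $J_K\le cJ(F_j)$. By (4.21), the spectrum of $\Psi$ lies in $(c^2\Omega)^k$, which is interior to $(c^3\Omega)^k$. Now (4.1) gives
$$s(\tilde a_1^r-y_1^r)\le E\Psi(\tilde\xi_1)=E\Psi(\tilde\xi_0)\le(1-s)(\tilde a_0^r-y_0^r).$$
This is impossible for every $s\in[0,1]$. ∎

We return to the rescaled model of Section 3, with the present $\ell$, and take $\lambda=c\lambda_n$. For $i=0,1$, draw the $N$ blocks of $g$ independently from $\pi_i$. For large $n$ the resulting $f$ belongs to $\Sigma_\varrho(\beta,L)$, because $g\in\Sigma$ is uniformly bounded and $Lh^\beta\to0$.

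By (3.1), $\Lambda\le\lambda$ for large $n$, and $N\lambda^{r+1}e^{-\lambda}\to0$. The squared Hellinger distance is subadditive over products and does not increase when noise is added. So the total variation distance between the two marginal laws of the data tends to zero.

Put $a=\lambda\|f\|_r/(Lh^\beta)$. Under either prior, $a^r$ has variance $O(\lambda^{2r}/N)=o(1)$. Hence $E_0(a-y_0)_+\to0$ and $E_1(y_1-a)_+\to0$, where $E_i$ refers to the $i$-th prior. For any estimator $\widehat a$, let $\bar a$ be its projection onto $[y_0,y_1]$. Then, uniformly in $\widehat a$,
$$E_0|\widehat a-a|+E_1|\widehat a-a|\ge E_0(\bar a-y_0)+E_1(y_1-\bar a)-o(1)=y_1-y_0-o(1).$$
Similarly, the test $\mathbf 1\{\widehat a>(y_0+y_1)/2\}$ shows that, for every $t<(y_1-y_0)/2$,
$$P_0(|\widehat a-a|>t)+P_1(|\widehat a-a|>t)\ge1-o(1).$$

Since $Lh^\beta/\lambda\sim\psi_n/c$, we conclude that
$$\liminf_{n\to\infty}\psi_n^{-1}\mathcal R^*(n)\ge\frac{y_1-y_0}{2c},$$
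and that (2.5) holds for all $\gamma<(y_1-y_0)/(2c)$. Let $y_i\to\tilde a_i$, then $k\to\infty$, and then $c\to1$. The bound tends to $(a_1-a_0)/2$. Taking the supremum in (2.3) completes the proofs of Theorems 2.1 and 2.2. ∎
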